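\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gr}{Gr}

\title[Nash equilibria of small rank]{Nash equilibria of small rank in
non-degenerate semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

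\begin{document}

\begin{abstract}
In their work on Lemke--Howson paths, Ickstadt, Theobald, Tsigaridas and
Varvitsiotis extended the notion of non-degeneracy from bimatrix games to
semidefinite games. We ask how much mixing a non-degenerate semidefinite game
can force on its players, and we give the exact answer for every format
$m\times n$. There is always a pure Nash equilibrium, unless $m=n$ is even.
There is always a Nash equilibrium of rank at most two, unless $m=n=4$. In the
format $4\times4$, the quaternions yield non-degenerate zero-sum games whose
unique equilibrium has any prescribed rank.

It follows that semidefinite matching pennies of size $n$ is a limit of
non-degenerate games exactly for $n\in\{1,2,4\}$. We also refine the oddness of
the number of equilibria to parity relations between the individual ranks.
\end{abstract}

\maketitle

\section{Introduction}

A bimatrix game is non-degenerate if no mixed strategy has more pure best
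responses than the size of its support. Under this hypothesis the
Lemke--Howson algorithm is well defined and the number of Nash equilibria is
odd \cite{lh,vs}. Almost every bimatrix game satisfies it, and it does not
limit the amount of mixing: in a non-degenerate $m\times n$ game, the smallest
support size of an equilibrium can be any number from $1$ to $\min\{m,n\}$.

\emph{Semidefinite games} \cite{itt} replace probability vectors by real
density matrices. They form a basic class of quantum games, for which Bostanci
and Watrous \cite{bw} asked for an analogue of the Lemke--Howson algorithm.
Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ittv} developed such an
analogue. It rests on a notion of non-degeneracy in which the rank takes the
place of the support size. They observed that the two strategies of an
equilibrium then have the same rank, and they proposed degeneracy in
semidefinite games as a subject for further study.

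We ask how large the smallest rank of a Nash equilibrium can be in a
non-degenerate semidefinite game on $m\times m$ and $n\times n$ matrices. The
bimatrix case suggests the answer $\min\{m,n\}$. Our main result,
Theorem~\ref{th:main}, shows that the possible values are exactly
\[
\begin{array}{ll}
  1 & \text{if $m\ne n$, or if $m=n$ is odd,}\\
  1,\ 2 & \text{if $m=n$ is even and different from $4$,}\\
  1,\ 2,\ 3,\ 4 \qquad & \text{if $m=n=4$.}
\end{array}
\]
This can be read as a nonlinear version of the fact that a real square matrix
has an invariant line or an invariant plane (see Example~\ref{ex:congruence}).
The nonlinear version fails in exactly one dimension.

In Section~\ref{se:fixed}, we express the total index of the equilibria of rank
at most $k$ as a Lefschetz number on the space of density matrices of rank at
most $k$. For $k=1$ this space is a real projective space. For $k=2$ it is the
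quotient of a complex projective space by conjugation, and a Steenrod
operation modulo~$3$ shows that the Lefschetz number cannot vanish once the
matrices have size five or more. This gives the upper bounds in
Section~\ref{se:small}. The argument leaves room for an exception in size four,
and in Section~\ref{se:four} we construct one. All four ranks appear along a
single Lemke--Howson homotopy. We also deduce that, in contrast to bimatrix
games, degeneracy cannot in general be removed by perturbing the payoffs.
Section~\ref{se:parity} contains the parity relations.

We are not aware of an earlier bound on the rank of an exact equilibrium under
a non-degeneracy hypothesis. The rank bounds of Pataki \cite{pataki} and
Barvinok \cite{barvinok} for semidefinite programs grow with the number of
constraints. Khan and Humble \cite{kh} study equilibria in pure states for
payoffs that are linear in the state vector, and they note that their approach
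does not cover expected values of observables, which are the payoffs considered
here. The generic oddness of the total number of equilibria follows from work
of Bich and Fixary \cite{bf}, as pointed out in \cite{ittv}.

Our topological tools are classical. The filtration of density matrices by
rank was studied by Vassiliev \cite{vassiliev} and Agrachev \cite{agrachev};
for its rational cohomology see also \cite{moduli}. The quotient of the complex
projective plane by conjugation is the subject of the Kuiper--Massey theorem
\cite{kuiper,massey}. Our use of a Steenrod operation is adapted from the
standard proof that quaternionic projective spaces of dimension at least two
have the fixed point property \cite[Section~4.L]{hatcher}.

\section{Preliminaries}\label{se:prelim}

\subsection{Non-degenerate semidefinite games}

Let $\sym_n$ be the space of real symmetric $n\times n$ matrices with the
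Frobenius inner product. We write
\[
  \D_n=\{X\in\sym_n : X\succeq0,\ \tr X=1\},\qquad
  \D_n^k=\{X\in\D_n:\rank X\le k\}.
\]
These sets are compact and semialgebraic, hence compact polyhedra, and
$\D_n^k=\D_n$ for $k\ge n$. A \emph{semidefinite game} $G$ of \emph{format}
$m\times n$ is given by linear maps $\Phi_A:\sym_n\to\sym_m$ and
$\Phi'_B:\sym_m\to\sym_n$. The players choose $X\in\D_m$ and $Y\in\D_n$ and
receive
\[
  p_A(X,Y)=\langle X,\Phi_A(Y)\rangle,\qquad
  p_B(X,Y)=\langle \Phi'_B(X),Y\rangle .
\]
Strategies of rank one are called \emph{pure}. A \emph{Nash equilibrium} is a
pair of mutual best responses, and one always exists.

For $M\in\sym_n$, let $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ be the eigenvalues,
set $\lambda_j(M)=-\infty$ for $j>n$, and let $\mu(M)$ be the multiplicity of
$\lambda_1(M)$. A matrix $X\in\D_n$ maximizes $\langle X,M\rangle$ if and only
if its image lies in the eigenspace of $\lambda_1(M)$.

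\begin{definition}[{\cite[Definition~3.3]{ittv}}]\label{de:nondeg}
The game $G$ is \emph{non-degenerate} if it has the following two properties.

I) For all $X\in\D_m$ and $Y\in\D_n$,
\[
  \mu(\Phi_A(Y))\le\rank Y\quad\text{and}\quad \mu(\Phi'_B(X))\le\rank X .
\]

II) The equations $X(wI_m-\Phi_A(Y))=0$ and $Y(vI_n-\Phi'_B(X))=0$ have finitely
many solutions with $w,v\in\C$ and complex symmetric $X,Y$ of trace one.
\end{definition}

In \cite{ittv}, the first inequality in I) is written as
$\rank(wI_m-\Phi_A(Y))\ge m-\rank Y$, where $w=\lambda_1(\Phi_A(Y))$ is the
best response payoff, and likewise for the second. Note that I) concerns all
density matrices. The bimatrix notion is recovered when both the payoffs and
the strategies are restricted to be diagonal.

Under I), every equilibrium $(X,Y)$ satisfies
\begin{equation}\label{eq:chain}
  \rank X\le\mu(\Phi_A(Y))\le\rank Y\le\mu(\Phi'_B(X))\le\rank X .
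\end{equation}
We call the common value the \emph{rank of the equilibrium}, and we denote by
$\rho(G)$ the smallest rank of an equilibrium of $G$.

\begin{thm}\label{th:main}
As $G$ ranges over the non-degenerate semidefinite games of format $m\times n$,
the set of values of $\rho(G)$ is
\begin{enumerate}
\item $\{1\}$, if $m\neq n$ or if $m=n$ is odd;
\item $\{1,2\}$, if $m=n$ is even and $n\ne4$;
\item $\{1,2,3,4\}$, if $m=n=4$.
\end{enumerate}
\end{thm}

The proof is completed in Section~\ref{se:four}. The upper bounds use only
condition~I). In the examples, we obtain II) by a perturbation. For
$(C,C')\in\sym_m\times\sym_n$, let $G^{C,C'}$ be the game with payoffs
$p_A+\ell$ and $p_B-\ell$, where
\[
  \ell(X,Y)=\langle C,X\rangle\tr Y-\langle C',Y\rangle\tr X .
\]
On matrices of trace one, and up to multiples of the identity matrix, this adds
$C$ to $\Phi_A(Y)$ and $C'$ to $\Phi'_B(X)$.

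\begin{lemma}\label{le:perturb}
\begin{enumerate}
\item[(a)] Each of the two inequalities in \textup{I)}, required for all
strategies, defines an open set of games.
\item[(b)] For every $G$ and almost all $(C,C')$, the game $G^{C,C'}$ satisfies
\textup{II)}. Hence a game satisfying \textup{I)} is a limit of non-degenerate
games, and these can be chosen zero-sum if the game is zero-sum.
\item[(c)] If $\rank Y\ge r$ for every equilibrium $(X,Y)$ of $G$, then the same
holds for all games sufficiently close to $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality says that, for $1\le k<m$, the continuous function
$\lambda_1(\Phi_A(Y))-\lambda_{k+1}(\Phi_A(Y))$ is positive on the compact set
$\D_n^k$. The second inequality is analogous.

(b) Let $K_m$ be the variety of pairs $(X,W)$ of complex symmetric $m\times m$
matrices with $\tr X=1$ and $XW=0$. The matrices $X$ of rank $r$ and trace one
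form a set of dimension $\binom{m+1}2-\binom{m-r+1}2-1$. For each of them, the
symmetric matrices $W$ with $\im W\subset\ker X$ form a vector space of dimension
$\binom{m-r+1}2$. Thus $\dim (K_m\times\C)=\binom{m+1}2$. The polynomial map
\[
  (X,W,w,Y,V,v)\mapsto\bigl(wI_m-W-\Phi_A(Y),\ vI_n-V-\Phi'_B(X)\bigr)
\]
from $K_m\times\C\times K_n\times\C$ to the complexification of
$\sym_m\times\sym_n$ is therefore a map between varieties of equal dimension.
Its fibers are finite outside a proper algebraic subset of the target, whose
real points form a null set. After a shift of $w$ and $v$, the fiber over
$(C,C')$ is the solution set in II) for $G^{C,C'}$. The second assertion follows
from (a), since the perturbation does not change $p_A+p_B$.

(c) A limit of equilibria of games tending to $G$ is an equilibrium of $G$, and
$\D_m\times\D_n^{r-1}$ is compact.
\end{proof}

\subsection{The fixed point index}

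We use the following facts from \cite[Sections~VII.5 and~VII.6]{dold}. Let $Z$
be a compact polyhedron or a Euclidean space, let $U\subset Z$ be open, and let
$f:U\to Z$ be continuous with a compact set of fixed points. The index
$\ind(f,U)\in\Z$ depends only on $f$ near this set. It is additive, it vanishes
if there is no fixed point, and it is invariant under homotopies whose fixed
points stay in a compact set. It is \emph{commutative}: corresponding fixed
point sets of $f\circ g$ and $g\circ f$ have the same index. If $U=Z$ is a
compact polyhedron, the index equals the Lefschetz number
\[
  L(f)=\sum\nolimits_i(-1)^i\tr\bigl(f^*\mid H^i(Z;\Q)\bigr).
\]
Applying commutativity to the inclusion of a compact polyhedron $P\subset U$
gives
\begin{equation}\label{eq:contract}
  \ind(f,U)=L(f|_P)\qquad\text{whenever } f(U)\subset P .
\end{equation}

\section{A fixed point view on equilibria of bounded rank}\label{se:fixed}

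Let $\Pi:\sym_n\to\D_n$ be the nearest point map; we use the same symbol for all
$n$. For $X\in\D_n$, we have $X=\Pi(M)$ if and only if $X$ maximizes
$\langle\,\cdot\,,M-X\rangle$ on $\D_n$. Hence, for every $\tau>0$, the Nash
equilibria of $G$ are the fixed points of the map
\[
  F_\tau(X,Y)=\bigl(\Pi(X+\tau\Phi_A(Y)),\ \Pi(Y+\tau\Phi'_B(X))\bigr)
\]
on $\D_m\times\D_n$. For finite games, this map was used by G\"ul, Pearce and
Stacchetti \cite{gps}. The \emph{index} of an open and closed subset of the set
of equilibria is its fixed point index under $F_\tau$. By homotopy invariance,
it does not depend on $\tau$.

A spectral gap forces the projection to have small rank. This observation is
familiar from low-rank optimization, see \cite{garber}.

\begin{lemma}\label{le:gap}
If $\lambda_1(M)-\lambda_{k+1}(M)\ge1$, then $\rank\Pi(M)\le k$.
\end{lemma}

\begin{proof}
Choose $\theta\in\R$ such that the positive part $X=(M-\theta I)_+$ has trace
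one. Then $M-X\preceq\theta I$, with equality on $\im X$, so $X=\Pi(M)$. Since
$\lambda_1(M)-\theta\le\tr X=1$, we obtain $\lambda_{k+1}(M)\le\theta$.
\end{proof}

For a fixed $k\ge1$, we need only the following consequence of I):
\[
  (\mathrm{I}_k)\qquad
  \mu(\Phi_A(Y))\le k\ \text{ and }\ \mu(\Phi'_B(X))\le k
  \quad\text{for all } (X,Y)\in\D_m^k\times\D_n^k .
\]

\begin{prop}\label{pr:lefschetz}
Suppose that $G$ satisfies $(\mathrm I_k)$. Then the equilibria in
$\D_m^k\times\D_n^k$ form an open and closed subset of the set of equilibria.
Its index $\iota_k(G)$ satisfies
\[
  \iota_k(G)=L(a\circ b)=L(b\circ a)
\]
for some continuous maps $a:\D_n^k\to\D_m^k$ and $b:\D_m^k\to\D_n^k$.
\end{prop}

\begin{proof}
Put $P=\D_m^k\times\D_n^k$. By $(\mathrm I_k)$ and compactness, there are
$\delta>0$ and an open neighborhood $U$ of $P$ in $\D_m\times\D_n$ on which both
$\Phi_A(Y)$ and $\Phi'_B(X)$ satisfy $\lambda_1-\lambda_{k+1}\ge\delta$. Let
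$\tau=2/\delta$, and for $s\in[0,1]$ define
\[
  f_s(X,Y)=\bigl(\Pi(sX+\tau\Phi_A(Y)),\ \Pi(sY+\tau\Phi'_B(X))\bigr).
\]
Since $0\preceq sX\preceq I_m$, adding $sX$ increases each eigenvalue by an
amount in $[0,1]$, and the same holds for $sY$. On $U$, both arguments of $\Pi$
thus satisfy $\lambda_1-\lambda_{k+1}\ge\tau\delta-1=1$. Lemma~\ref{le:gap}
gives $f_s(U)\subset P$ for all $s$.

As $f_1=F_\tau$, every equilibrium in $U$ lies in $P$. This proves the first
assertion. By \eqref{eq:contract} and homotopy invariance,
\[
  \iota_k(G)=L(f_1|_P)=L(f_0|_P).
\]
We have $f_0(X,Y)=(a(Y),b(X))$ with $a(Y)=\Pi(\tau\Phi_A(Y))$ and
$b(X)=\Pi(\tau\Phi'_B(X))$. For $\alpha\in H^i(\D_m^k;\Q)$ and
$\beta\in H^j(\D_n^k;\Q)$, it follows that
\[
  f_0^*(\alpha\times\beta)=(-1)^{ij}\,b^*\beta\times a^*\alpha .
\]
So only the K\"unneth summands with $i=j$ contribute to the trace. Such a
summand has even total degree and contributes
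$(-1)^i\tr(b^*a^*\mid H^i(\D_m^k;\Q))$. Summing over $i$ gives $L(a\circ b)$,
which equals $L(b\circ a)$.
\end{proof}

The same argument applies to bimatrix games, with the skeleta of two simplices
in place of $\D_m^k$ and $\D_n^k$. There it gives no bound, because a cyclic
permutation of the vertices acts without fixed points on every proper skeleton.

\section{Equilibria of rank one and two}\label{se:small}

\subsection{Pure equilibria}

Condition $(\mathrm I_1)$ says that every pure strategy has a unique best
response.

\begin{thm}\label{th:one}
Let $G$ satisfy $(\mathrm I_1)$, and suppose that $m\ne n$ or that $m=n$ is odd.
Then $\iota_1(G)=1$. In particular, $G$ has a pure Nash equilibrium.
\end{thm}

\begin{proof}
The map $x\mapsto xx^T$ on unit vectors identifies $\R\PP^{n-1}$ with $\D_n^1$.
The reduced rational cohomology of this space vanishes for odd $n$ and is
concentrated in degree $n-1$ for even $n$. Under the hypothesis, there is no
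positive degree in which both $\D_m^1$ and $\D_n^1$ have nonzero rational
cohomology. Thus $L(a\circ b)=1$ in Proposition~\ref{pr:lefschetz}.
\end{proof}

\begin{example}\label{ex:congruence}
Let $R$ be a real invertible $n\times n$ matrix, and consider the game
\[
  \Phi_A(Y)=RYR^T,\qquad \Phi'_B(X)=X .
\]
It satisfies I), because $\mu(M)\le\rank M$ for nonzero $M\succeq0$. Its
equilibria correspond to the nonzero $R$-invariant subspaces of $\R^n$.

Indeed, let $(X,Y)$ be an equilibrium, let $U=\im X$, and let $P_U$ be the
orthogonal projection onto $U$. Equality in \eqref{eq:chain} shows that $X$ and
$RYR^T$ are both multiples of $P_U$ and that $\im Y=U$. Hence $RU=U$. Conversely,
if $RU=U\neq0$, then $P_U$ and $R^{-1}P_UR^{-T}$, scaled to trace one, form an
equilibrium.

For even $n$, we can choose $R$ without real eigenvalues. Then there is no pure
equilibrium. By Lemma~\ref{le:perturb}, there are non-degenerate games of format
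$n\times n$ with $\rho\ge2$.
\end{example}

\subsection{Equilibria of rank at most two}

Put $q_n=\lfloor(n-1)/2\rfloor$. With coefficients in $\F_2$, all products in the
reduced cohomology of $\D_n^k$ vanish \cite[Corollary~1]{agrachev}. We use the
fact that this is not so for $k=2$ once $2$ is invertible. Recall that the
Steenrod operation $\mathcal P^1:H^i(\,\cdot\,;\F_3)\to H^{i+4}(\,\cdot\,;\F_3)$
is natural and linear, satisfies the Leibniz rule, and sends a class of degree
two to its cube \cite[Section~4.L]{hatcher}.

\begin{lemma}\label{le:ring}
For $K=\Q$ and for $K=\F_3$,
\[
  H^*(\D_n^2;K)=K[u]/(u^{q_n+1}),\qquad \deg u=4 .
\]
For $K=\F_3$, the generator can be chosen such that $\mathcal P^1u=2u^2$.
\end{lemma}

\begin{proof}
For a unit vector $z=x+iy\in\C^n$, put
$\pi(z)=\operatorname{Re}(zz^*)=xx^T+yy^T$. This defines a continuous surjection
$\pi:\C\PP^{n-1}\to\D_n^2$. Two real $n\times2$ matrices $Z,Z'$ satisfy
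$ZZ^T=Z'Z'^T$ if and only if $Z'=ZQ$ for some $Q\in O(2)$. For $Z=(x,y)$, this
group acts on $z$ by multiplication with complex numbers of modulus one and by
conjugation. So $\pi$ induces a continuous bijection, and by compactness a
homeomorphism, from the quotient of $\C\PP^{n-1}$ by conjugation onto $\D_n^2$.

If a finite group acts simplicially and its order is invertible in $K$, then the
quotient map identifies the cohomology of the orbit space with the invariant
part of the cohomology \cite[Chapter~III]{bredon}. This applies to conjugation,
which is a smooth involution. We have $H^*(\C\PP^{n-1};K)=K[c]/(c^n)$ with
$\deg c=2$, and conjugation sends $c$ to $-c$. Thus $\pi^*$ is an isomorphism
onto the subalgebra generated by $c^2$. Define $u$ by $\pi^*u=c^2$. Over $\F_3$
we have $\mathcal P^1(c^2)=2c\cdot c^3=2c^4$, and therefore
$\mathcal P^1u=2u^2$.
\end{proof}

\begin{prop}\label{pr:fpp}
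For $n\ge5$, every continuous map $f:\D_n^2\to\D_n^2$ satisfies $L(f)\neq0$.
\end{prop}

\begin{proof}
By Lemma~\ref{le:ring}, the Betti numbers of $\D_n^2$ over $\Q$ and over $\F_3$
agree. By the universal coefficient theorem, the integral cohomology has no
$3$-torsion, and for both fields $H^4(\D_n^2;K)$ is naturally isomorphic to
$\Lambda\otimes K$, where $\Lambda=H^4(\D_n^2;\Z)/\text{torsion}\cong\Z$. Let $f$
act on $\Lambda$ by the integer $d$. Then $f^*u=du$ over both fields. Over $\Q$,
this gives
\[
  L(f)=1+d+\dots+d^{\,q_n},
\]
which can vanish for an integer $d$ only if $d=-1$. Over $\F_3$, it gives
\[
  2d^2u^2=f^*(\mathcal P^1u)=\mathcal P^1(f^*u)=2d\,u^2 .
\]
Since $n\ge5$, we have $q_n\ge2$ and $u^2\neq0$. Hence $d^2\equiv d\pmod 3$,
which excludes $d=-1$.
\end{proof}

\begin{thm}\label{th:two}
Let $G$ satisfy $(\mathrm I_2)$. If $\max\{m,n\}\ge5$, then $\iota_2(G)\ne0$, so
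$G$ has a Nash equilibrium in which both strategies have rank at most two. If
$q_m\ne q_n$, then $\iota_2(G)=1$.
\end{thm}

\begin{proof}
Let $a$ and $b$ be as in Proposition~\ref{pr:lefschetz}. For the first
assertion, apply Proposition~\ref{pr:fpp} to $a\circ b$ if $m\ge5$, and to
$b\circ a$ if $n\ge5$.

For the second, assume by symmetry that $q_m>q_n$. Let $u_m$ and $u_n$ be the
rational generators from Lemma~\ref{le:ring}, and write $b^*u_n=\beta u_m$. Then
\[
  0=b^*(u_n^{q_n+1})=\beta^{q_n+1}u_m^{q_n+1},
\]
so $\beta=0$. Thus $b^*$ vanishes in positive degrees, and $L(a\circ b)=1$.
\end{proof}

\section{The exceptional format}\label{se:four}

The only format in which Theorems~\ref{th:one} and~\ref{th:two} allow
$\rho(G)>2$ is $4\times4$. A natural candidate is \emph{semidefinite matching
pennies}, the zero-sum game with $p_A(X,Y)=\langle X,Y\rangle$. In format
$n\times n$, its only equilibrium is $(I_n/n,I_n/n)$, since $I_n/n$ is the only
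density matrix that maximizes the smallest eigenvalue, and the only one that
minimizes the largest. For $n\ge3$ this game violates I), as
$\mu(-xx^T)=n-1$. We show that for $n=4$ the quaternions break all the ties at
once.

\subsection{A quaternionic perturbation}

Identify $\R^4$ with the quaternions, and let $J_1,J_2,J_3$ be the orthogonal
matrices of left multiplication by $i,j,k$. For a unit vector $x$, the vectors
$x,J_1x,J_2x,J_3x$ form an orthonormal basis. The maps
$\sigma_l(X)=J_lXJ_l^T$ are commuting self-adjoint involutions of $\sym_4$. They
fix $I_4$, and $\sigma_1\sigma_2=\sigma_3$. For $0\le\varepsilon<1$, define the
self-adjoint map
\[
  \Psi_\varepsilon=(\id+\varepsilon\sigma_1)(\id+\varepsilon^2\sigma_2)
  =\id+\varepsilon\sigma_1+\varepsilon^2\sigma_2+\varepsilon^3\sigma_3 .
\]
Its inverse has the same shape:
\begin{equation}\label{eq:inverse}
  \Psi_\varepsilon^{-1}
  =\frac{\id-\varepsilon\sigma_1-\varepsilon^2\sigma_2+\varepsilon^3\sigma_3}
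        {(1-\varepsilon^2)(1-\varepsilon^4)} .
\end{equation}

\begin{lemma}\label{le:quaternion}
Let $0<\varepsilon<1$ and $X\in\D_4$. Then every eigenvalue of
$\Psi_\varepsilon(X)$ has multiplicity at most $\rank X$.
\end{lemma}

\begin{proof}
If $X=xx^T$, then $\Psi_\varepsilon(X)$ has the eigenvectors $x,J_1x,J_2x,J_3x$
with the distinct eigenvalues $1,\varepsilon,\varepsilon^2,\varepsilon^3$. So a
double eigenvalue requires $\rank X\ge2$.

If there is an eigenvalue $w$ of multiplicity exactly three, then
$\Psi_\varepsilon(X)=wI_4+s\,yy^T$ with $s\ne0$ and a unit vector $y$. By
\eqref{eq:inverse}, $X$ is the sum of a multiple of $I_4$ and a nonzero multiple
of a matrix with the eigenvalues $1,-\varepsilon,-\varepsilon^2,\varepsilon^3$.
Hence $X$ has four distinct eigenvalues, and $\rank X\ge3$.

Finally, if $\Psi_\varepsilon(X)$ is a multiple of $I_4$, then so is $X$, and
$\rank X=4$.
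\end{proof}

\subsection{The ranks along a Lemke--Howson homotopy}

Let $E=e_1e_1^T$. For $t\ge0$, let $G_\varepsilon(t)$ be the zero-sum game with
$p_A(X,Y)=\langle X,\Psi_\varepsilon(Y)\rangle+tX_{11}\tr Y$. On strategies,
\[
  \Phi_A(Y)=\Psi_\varepsilon(Y)+tE,\qquad
  \Phi'_B(X)=-\Psi_\varepsilon(X)-tX_{11}I_4 .
\]
In the terminology of \cite[Section~4]{ittv}, this is the homotopy which gives
the bonus $t$ to the first diagonal strategy of the first player. Set
\[
  T_1=(1,\infty),\quad T_2=(\tfrac12,1),\quad
  T_3=(\tfrac13,\tfrac12),\quad T_4=[0,\tfrac13).
\]

\begin{thm}\label{th:four}
Let $r\in\{1,2,3,4\}$ and $t\in T_r$. For all sufficiently small
$\varepsilon>0$, the game $G_\varepsilon(t)$ has a neighborhood in which every
game satisfies \textup{I)} and has only equilibria of rank $r$. In particular,
there is a non-degenerate zero-sum game of format $4\times4$ whose unique
equilibrium has rank $r$.
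\end{thm}

\begin{proof}
We first establish three properties of $G_0(t)$, where $\Phi_A(Y)=Y+tE$.

\emph{(i) $\mu(\Phi_A(Y))\le\rank Y$ for all $Y\in\D_4$.}
Let $k=\rank Y$, and suppose that $\mu(Y+tE)>k$. Then $k\le3$. The matrix $Y+tE$
is nonzero, positive semidefinite and of rank at most $k+1$. Hence $t>0$ and
$Y+tE=wP$, where $w>0$ and $P$ is an orthogonal projection of rank $k+1$ whose
image contains $e_1$. On this image, $Y=wP-tE$ has the eigenvalues
$w,\dots,w,w-t$. Since $\rank Y=k$, we obtain $w=t$ and $1=\tr Y=kt$. This
contradicts $t\notin\{1,\frac12,\frac13\}$.

\emph{(ii) $\mu(\Phi_A(Y))\le r$ for all $Y\in\D_4$.}
This is trivial for $r=4$. Otherwise $t>1/r$. The positive semidefinite matrix
$Y+tE$ has trace $1+t$ and largest eigenvalue at least $t$. So
$\mu(Y+tE)\le1+1/t<r+1$.

\emph{(iii) $\rank Y\ge r$ for every equilibrium $(X,Y)$.}
This is trivial for $r=1$. Since the game is zero-sum, $Y$ minimizes
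$\lambda_1(Y+tE)$ on $\D_4$. For $r\in\{2,3\}$, the strategy $(I_4-E)/3$ gives the
value $t$. Hence
\[
  \lambda_1(Y)\le\lambda_1(Y+tE)\le t<\tfrac1{r-1},
\]
and $\tr Y=1$ implies $\rank Y\ge r$. For $r=4$, the lower bound
$\lambda_1(Y+tE)\ge(1+t)/4$ is attained exactly at
$Y=\frac{1+t}4I_4-tE$. This matrix has trace one and is positive definite,
because $t<\frac13$.

All three properties persist for games near $G_0(t)$: the first by
Lemma~\ref{le:perturb}(a), the second by compactness of $\D_4$, and the third by
Lemma~\ref{le:perturb}(c). For small $\varepsilon>0$, they therefore hold near
$G_\varepsilon(t)$. By Lemma~\ref{le:quaternion}, the game $G_\varepsilon(t)$
also satisfies the second inequality in I), and so do all games near it. For an
equilibrium of such a game, \eqref{eq:chain} gives
\[
  r\le\rank Y=\mu(\Phi_A(Y))\le r .
\]
By Lemma~\ref{le:perturb}(b), the neighborhood contains a non-degenerate
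zero-sum game. Its set of equilibria is nonempty and convex, and it is finite by
II). So it is a single point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound in (1) is Theorem~\ref{th:one}. The upper bound in (2) is trivial
for $n=2$ and follows from Theorem~\ref{th:two} for $n\ge6$. The upper bound in
(3) is trivial.

In any format, consider the game with $\Phi_A(Y)=(\tr Y)e_1e_1^T$ and
$\Phi'_B(X)=(\tr X)e_1e_1^T$. In all nearby games, $\mu=1$ at every strategy, so
all equilibria are pure. By Lemma~\ref{le:perturb}(b), the value $1$ is attained.
The value $2$ in (2) is attained by Example~\ref{ex:congruence}, and all values
in (3) are attained by Theorem~\ref{th:four}.
\end{proof}

\begin{cor}\label{co:pennies}
Semidefinite matching pennies of format $n\times n$ is a limit of non-degenerate
games if and only if $n\in\{1,2,4\}$.
\end{cor}

\begin{proof}
By Lemma~\ref{le:perturb}(c), every non-degenerate game close to matching
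pennies has $\rho=n$. Theorem~\ref{th:main} then forces $n\in\{1,2,4\}$.
Conversely, for $n\le2$ the game itself satisfies I). For $n=4$ it is the limit of
the games $G_\varepsilon(0)$, which satisfy I) by Lemma~\ref{le:quaternion}. Now
apply Lemma~\ref{le:perturb}(b).
\end{proof}

\section{On the parity of the number of equilibria}\label{se:parity}

The indices $\iota_k(G)$ also restrict how the equilibria are distributed among
the ranks. Call a game \emph{regular} if each of its equilibria is isolated and
has index $\pm1$. By compactness, a regular game has finitely many equilibria.
A standard argument shows that regularity is generic.

\begin{lemma}\label{le:regular}
For every game $G$ and almost all $(C,C')$, the game $G^{C,C'}$ is regular.
\end{lemma}

\begin{proof}
Let $\Pi$ act componentwise on $\sym_m\times\sym_n$, and put
\[
  N_0(X,Y)=(X+\Phi_A(Y),\,Y+\Phi'_B(X)),\qquad N=N_0+(C,C').
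\]
Since $\Pi$ ignores multiples of the identity matrix, the map $F_1$ of the game
$G^{C,C'}$ is $\Pi\circ N$. By commutativity, its fixed points correspond to
those of $N\circ\Pi$, with the same indices. The latter are the preimages of
$(C,C')$ under the continuous semialgebraic self-map $g=\id-N_0\circ\Pi$ of
$\sym_m\times\sym_n$.

The map $g$ is continuously differentiable outside a closed semialgebraic set of
smaller dimension, and the image of this set is a null set. By Sard's theorem,
for almost all $(C,C')$ the map $g$ is a local diffeomorphism at every preimage.
Each fixed point is then isolated, and its index is the sign of $\det Dg$.
\end{proof}

The next lemma belongs to the known topology of the rank filtration, compare
\cite{agrachev,moduli,vassiliev}. We include a short proof.

\begin{lemma}\label{le:acyclic}
If $n$ and $k$ are odd, then the reduced rational cohomology of $\D_n^k$
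vanishes.
\end{lemma}

\begin{proof}
For $k\ge n$ the set is convex. Write $n=2p+1$, and let $h_l$ be the total
dimension of $\widetilde H^*(\D_n^l;\Q)$. Then $h_1=0$. Let $2\le l\le n-1$. The
homotopy $(1-s)X+se_1e_1^T$ contracts $\D_n^{l-1}$ inside $\D_n^l$, so
\[
  \dim H^*(\D_n^l,\D_n^{l-1};\Q)=h_l+h_{l-1}.
\]
Consider the vector bundle over the Grassmannian $\Gr_l(\R^n)$ whose fiber over
$U$ consists of the traceless self-adjoint operators $S$ on $U$. The map
$S\mapsto e^S/\tr e^S$, extended by zero on $U^\perp$, identifies its total space
with $\D_n^l\setminus\D_n^{l-1}$. By the Thom isomorphism, the relative
cohomology above is $H^*(\Gr_l(\R^n);\mathcal O)$ up to a shift in degree, where
$\mathcal O$ is the rational orientation system of the bundle.

This system becomes trivial on the double cover $SO(n)/(SO(l)\times SO(n-l))$. So
$H^*(\Gr_l(\R^n);\mathcal O)$ is a direct summand of the rational cohomology of
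the cover. As $n$ is odd, the cover is a quotient of compact connected Lie groups
of equal rank, and such a quotient has rational cohomology only in even degrees
\cite{borel}. The total dimension therefore equals the Euler characteristic,
which does not depend on the rank one local system:
\[
  h_l+h_{l-1}=\chi(\Gr_l(\R^n))=\binom{p}{\lfloor l/2\rfloor}.
\]
Comparing $l=2j$ with $l=2j+1$ gives $h_{2j+1}=h_{2j-1}$ for $3\le 2j+1<n$. The
claim follows by induction.
\end{proof}

\begin{thm}\label{th:parity}
Let $G$ be a regular game of format $m\times n$ which satisfies \textup{I)}, and
let $\nu_k$ be its number of equilibria of rank $k$.
\begin{enumerate}
\item If $m\ne n$ or if $m=n$ is odd, then $\nu_1$ is odd.
\item If $q_m\ne q_n$, then $\nu_2$ is even.
\item If $m$ or $n$ is odd, then $\nu_{2j}\equiv\nu_{2j+1}\pmod2$ for all
$j\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
By regularity and additivity, $\nu_1+\dots+\nu_k\equiv\iota_k(G)\pmod 2$. So (1)
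follows from Theorem~\ref{th:one}, and (2) follows from (1) and
Theorem~\ref{th:two}. In (3), Proposition~\ref{pr:lefschetz} and
Lemma~\ref{le:acyclic} give $\iota_k(G)=1$ for every odd $k$. Now compare
$k=2j-1$ with $k=2j+1$.
\end{proof}

\section{Conclusion and outlook}

For bimatrix games, non-degeneracy is a general position assumption. Its
semidefinite counterpart is a strong structural hypothesis: it forces an
equilibrium of rank at most two in every format except $4\times4$. In particular,
a theory of Lemke--Howson paths that covers almost all semidefinite games has to
work without condition~I).

Three questions remain open. First, our examples with $\rho=2$ for even $n\ge6$
are not zero-sum, and we do not know whether zero-sum examples exist in these
formats. Second, the existence proofs are topological. We do not know whether
some Lemke--Howson path always ends in one of the equilibria of small rank.

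The third question concerns Hermitian density matrices.
Proposition~\ref{pr:lefschetz} holds for them with the same proof, and the pure
strategies form complex projective spaces. The cohomology ring gives $\iota_1=1$
for $m\neq n$, as in Theorem~\ref{th:two}, and $\iota_1=1+d+\dots+d^{n-1}$ with
$d\in\Z$ for $m=n$. So condition~I) again forces a pure equilibrium unless $m=n$
is even. Lemma~\ref{le:ring} is specific to real matrices, and the possible values
of $\rho$ for Hermitian games of even square format are unknown to us.

\end{document}
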